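# The Exact Retraining Cost of Noise-Corrected LDS Estimation for Additive Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Datamodeling Score (LDS) of a training data attribution method is estimated by retraining. Recent work corrects for training noise by retraining each random subset with several seeds. We determine how far this can be improved when the evaluator may choose the subsets. We assume that the expected readout is additive in the training examples with uniformly small coefficients, that training noise is Gaussian, and that the dataset is much larger than the retraining budget $N$.

For one query, the asymptotic local minimax mean squared error is exactly $c^2(2+8\ell)/N$ when subsets are fixed in advance, and exactly $c^2(2+\ell)/N$ when they may depend on earlier readouts. Here $\ell$ is the ratio of noise variance to unexplained signal variance, and $c$ is an explicit function of the Pearson LDS $\rho$. The second value is attained in two rounds with one seed per subset. It improves on the asymptotic variance of the multi-seed estimator by a factor of at least $4/\rho^2$. We also find the exact sequential constant for any fixed number of queries with nonsingular covariances, and prove upper bounds for many queries and for pairwise interactions.

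## 1 Introduction

The LDS (Ilyas et al., 2022; Park et al., 2023) is the correlation, over random training subsets, between the predictions of an attribution method and the expected readouts of retrained models. Each retraining reveals the expected readout only up to seed noise. Vary, Mousavi-Hosseini and Grosse (2026) estimate the noise variance from $R\ge2$ seeds per subset and subtract it, which estimates the Pearson LDS of a query with error $O(N^{-1/2})$. This is the parametric rate, so the remaining question is the constant, which sets the number of models one has to train.

We find that constant for additive readouts with small coefficients and Gaussian seed noise, on datasets much larger than $N$. The evaluator may choose any subsets.

Our first result concerns one query and subsets chosen in advance. The optimal variance is proportional to $2+8\ell$. This value is the classical optimum for replicated one-way layouts (Hammersley, 1949; see also Robertson, 1959; Sun et al., 2011). We show that no pattern of overlapping subsets improves on it.

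Our second and main result concerns subsets chosen sequentially. The optimum becomes $2+\ell$, so adaptivity divides the contribution of training noise by exactly eight. The optimal protocol does not replicate seeds. It fits a crude datamodel from single-seed runs, then spends $o(N)$ retrainings on subsets tilted towards that datamodel. The matching lower bound comes from a Fisher information inequality for adaptive designs, and it remains sharp for a fixed number of correlated queries.

Finally, under a mild extra growth condition, we relax two restrictions separately. The number of tilted retrainings need not grow with the number of queries. For one query and independently sampled examples, pairwise interactions of small operator norm raise the sequential variance to at most $5/2+2\ell$.

The closest mathematical work is on estimating a norm from noisy linear measurements (Maiti et al., 2026; arXiv:2612.11476). The latter paper already measures along a pilot estimate of the unknown vector, an idea also present in selection experiments in genetics (Hill, 1971). Those norm bounds hold up to constant factors, as do the bounds of Saunshi et al. (2023) and Karchmer et al. (2025) for estimating datamodel residuals. To our knowledge, the sharp sequential lower bound, the factor of eight and the multi-query formula are new.

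## 2 Setup: Linear Datamodeling Score

Let the dataset size $n$ be even, and encode a subset by $x\in\{\pm1\}^n$. The distribution $\pi_S$ is uniform on half-size subsets, which lie in $H=\{v:\sum_jv_j=0\}$. For query $q\le Q$, the attribution prediction is $\langle g_q,x\rangle$, where $g_q\in H$ is a known unit vector. Centring and scaling the attributions does not affect the LDS.

**Assumption 1 (Additive readouts).** Retraining on $x$ returns
$$f(x)=\mu+W^\top x+\varepsilon\in\mathbb R^Q,$$
where $\varepsilon\sim\mathcal N(0,T)$ is independent across retrainings. The vector $\mu$, the columns $w_q\in H$ of $W$, and $T$ are unknown.

The noise-free Pearson LDS of query $q$ is $\rho_q=\langle g_q,w_q\rangle/\|w_q\|$. Our target is
$$L=\frac1Q\sum_qh(\rho_q),\qquad h(\rho)=\rho\quad\text{or}\quad h(\rho)=\frac6\pi\arcsin\frac\rho2 .$$
The second choice is the Pearson–Spearman conversion used by Vary et al.

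Let $U\in\mathbb R^{n\times k}$ be an orthonormal basis of the span of the $g_q$, with $g_q=U\gamma_q$. Write $W=UB+Z$ with $U^\top Z=0$, and put $A=Z^\top Z$. If $b_q$ is column $q$ of $B$, then
$$\rho_q=\frac{\gamma_q^\top b_q}{\sqrt{\|b_q\|^2+A_{qq}}}.$$
Thus $L=\Psi(B,A)$ for a known smooth function $\Psi$.

### 2.1 Statistical Error of a Retraining Protocol

**Protocols.** A protocol makes $N$ retrainings and returns an estimate $\widehat L$. It may use private randomness. A *sequential* protocol chooses each subset after seeing the earlier readouts. A *preassigned* protocol chooses all subsets first.

**Assumption 2 (Many small influences).** As $N\to\infty$, the quantities $Q,k,\gamma_q$ are fixed. The entries of $U$ and $Z$ are at most $\delta$ in absolute value, and
$$n/N\to\infty,\qquad n\delta^2/\log n\to\infty,\qquad \Delta^2:=\delta^2+N^{-1}\log n\to0 .$$

One example is $n=N^2$, $\delta=N^{-3/4}$.

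**Definition 1 (Risk constants).** Fix $(B_0,A_0,T_0)$ with $A_0,T_0$ positive definite. Let $\mathcal P_N(\eta)$ contain the models satisfying Assumptions 1–2 whose $(B,A,T)$ is within $\eta$ of this point. Set
$$V_{\rm seq}=\lim_{\eta\downarrow0}\lim_{N\to\infty}\ N\inf_{\text{sequential}}\ \sup_{\mathcal P_N(\eta)}\mathbb E(\widehat L-L)^2,$$
and define $V_{\rm pre}$ likewise. Lower bounds on these constants refer to $\liminf_N$, upper bounds to $\limsup_N$, and equalities to both. Parameters in the formulas are evaluated at $(B_0,A_0,T_0)$.

**The multi-seed baseline.** For one query, write $\tau^2=T$ and $\lambda=\tau^2/\|w\|^2$. In this regime, the $R$-seed Pearson estimator of Vary et al. has asymptotic variance $V_R/N$, where
$$V_R=R(1-\rho^2)^2+(1-\rho^2)\lambda+\frac{\rho^2\lambda^2}{2(R-1)}.\tag{1}$$
The calculation is in Appendix F.

## 3 Optimal LDS Estimation

### 3.1 The Exact Cost of Training Noise

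For one query, $A$ is the signal variance $a=(1-\rho^2)\|w\|^2$ that the attribution leaves unexplained. Put
$$\ell=\frac{\tau^2}{a}=\frac{\lambda}{1-\rho^2},\qquad c=\tfrac12h'(\rho)\rho(1-\rho^2).$$

**Theorem 1 (One query).** *Under Assumptions 1–2 with $Q=1$,*
$$V_{\rm pre}=c^2(2+8\ell),\qquad V_{\rm seq}=c^2(2+\ell).$$

The lower bounds allow subsets of any size, and the upper bounds use only half-size subsets. The lower bounds also constrain every larger model, including the finite-fourth-moment model of Vary et al. The proofs are in Appendices B and C.

**Measuring along a known direction.** For $v\in H$, one can draw a half-size subset $x$ with $\mathbb Ex=v/\|v\|_\infty$ (Lemma 7). Draw $m$ such subsets independently, retrain on each and on its complement, and set
$$\operatorname{Tilt}_m(v)=\frac{\|v\|_\infty}{2m}\sum_{i=1}^m\bigl(f(x_i)-f(-x_i)\bigr).$$
This is unbiased for $W^\top v$, with variance $O(\|v\|_\infty^2/m)$. When the entries of $v$ are small, $o(N)$ retrainings give variance $o(1/N)$. In particular $B$ is cheap to measure, and the whole cost lies in estimating $A$.

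**Replacing seeds by a tilt.** Take $Q=1$ and suppose $\mu$ and $B$ are known. A retraining on a uniform subset $x_t$ gives the residual $z_t+\varepsilon_t$, where $z_t=Z^\top x_t$. Form the crude datamodel
$$\widehat Z=\frac1N\sum_t(I-UU^\top)x_t(z_t+\varepsilon_t),$$
a subsampled influence estimate in the manner of Feldman and Zhang (2020). It is a poor estimate of $Z$, but its entries are small. A tilt therefore measures
$$W^\top\widehat Z=\frac1N\sum_tz_t(z_t+\varepsilon_t)$$
almost exactly. Each summand multiplies a noisy readout by a *noise-free* one, and has variance close to $a^2(2+\ell)$. Algorithm 1 implements this for $Q$ queries.

> **Algorithm 1: Two-round LDS estimation**
>
> Set $m=\lceil N\Delta\rceil$ and $N_0=N-2m(k+Q)$.
>
> **Round 1.**
> 1. For each column $u_i$ of $U$, set row $i$ of $\widehat B$ to $\operatorname{Tilt}_m(u_i)^\top$. Let $\widehat\mu$ be the mean of these $2mk$ readouts.
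> 2. Retrain once on each of $x_1,\dots,x_{N_0}\sim\pi_S$. Put $r_t=f(x_t)-\widehat\mu-\widehat B^\top U^\top x_t$.
> 3. Form $\widehat Z=N_0^{-1}\sum_t(I-UU^\top)x_tr_t^\top$ and $\widehat\Omega=N_0^{-1}\sum_tr_tr_t^\top$.
>
> **Round 2.**
>
> 4. Set column $q$ of $\widehat M$ to $\operatorname{Tilt}_m(\widehat z_q)$, where $\widehat z_q$ is column $q$ of $\widehat Z$.
> 5. Put $A_1=(\widehat M+\widehat M^\top)/2$ and $\Lambda=(\widehat\Omega-A_1)A_1^{-1}$. Solve $\Lambda\widehat A+\widehat A\Lambda^\top=\Lambda\widehat M+\widehat M^\top\Lambda^\top$.
> 6. Return $\Psi(\widehat B,\widehat A)$. If $A_1$, $\widehat\Omega-A_1$ or $\widehat A$ is not positive definite, return $0$.

For one query, step 5 simply sets $\widehat A=\widehat M$.

**Correlated queries.** One retraining serves every query, so the optimal error depends on both covariance matrices. Choose $P$ with $PAP^\top=I$ and $PTP^\top=\operatorname{diag}(\ell_1,\dots,\ell_Q)$. Let
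$$C=-\frac{\partial\Psi}{\partial A}=\operatorname{diag}\Bigl(\frac{h'(\rho_q)\rho_q}{2Q\|w_q\|^2}\Bigr),\qquad \widetilde C=P^{-\top}CP^{-1}.$$

**Theorem 2 (A fixed number of queries).** *Under Assumptions 1–2,*
$$V_{\rm seq}=\sum_{i,j}\widetilde C_{ij}^2\Bigl(2+\frac{2\ell_i\ell_j}{\ell_i+\ell_j}\Bigr),\tag{2}$$
*and Algorithm 1 attains this value.*

Noise enters through the harmonic means of the ratios $\ell_i$. Further rounds of adaptation give no first-order gain.

**Numerical comparison.** For one query and the Pearson target, (1) and Theorem 1 give
$$V_R\ge(1-\rho^2)\bigl(2(1-\rho^2)+\lambda\bigr)=\frac4{\rho^2}V_{\rm seq}\qquad(R\ge2,\ \rho\neq0).$$
The table evaluates the formulas at $\rho=1/2$ and the median noise ratios reported by Vary et al. These are asymptotic constants in our model, and no experiments were run.

| $\lambda$ | $\min_RV_R$ | $V_{\rm pre}$ | $V_{\rm seq}$ | $\min_RV_R/V_{\rm seq}$ |
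|---|---|---|---|---|
| 0.19 (QNLI) | 1.27 | 0.142 | 0.079 | 16.1 |
| 0.39 (WikiText-2) | 1.44 | 0.217 | 0.089 | 16.2 |
| 3.43 (CIFAR-10) | 5.00 | 1.357 | 0.231 | 21.6 |

### 3.2 Many Queries, Interactions and Ranks

**Many queries.** Algorithm 1 tilts separately for each query. The tilts can be shared.

**Proposition 3.** *Suppose Assumption 1 holds, $n/N\to\infty$ and $\Delta^2\log n\to0$. Let $Q$ be arbitrary. Assume that $\|g_q\|_\infty,\|w_q\|_\infty\le\delta$, and that for a known constant $c_0$,*
$$|\mu_q|,\ \|w_q\|^2,\ T_{qq}\le c_0,\qquad(1-\rho_q^2)\|w_q\|^2\ge1/c_0 .$$
*Let $V_q$ be the single-query value $c^2(2+\ell)$ for query $q$. A three-round protocol satisfies*
$$N\,\mathbb E(\widehat L-L)^2\le\Bigl(\frac1Q\sum_q\sqrt{V_q}\Bigr)^2+o(1),$$
*uniformly in $Q$ and in the dependence between queries.*

By Theorem 1, this bound is sharp when all queries are copies of one query. The proof is in Appendix D.

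**Pairwise interactions.** For the next result, take $Q=1$ and define the LDS under the uniform distribution on $\{\pm1\}^n$, with $H$ replaced by $\mathbb R^n$. Let
$$f(x)=\mu+\langle\beta g+z,x\rangle+x^\top Jx+\varepsilon,$$
where $z\perp g$, and $J$ is symmetric with zero diagonal. Now $a=\|z\|^2+2\|J\|_F^2$ and $\rho=\beta/\sqrt{\beta^2+a}$. In Definition 1, localise $(\beta,a,\tau^2)$ and allow every such $z,J$ with $\|z\|_\infty,\|J\|_{\rm op}\le\delta$. The interactions may carry all of the unexplained variance.

**Proposition 4.** *In this model, under the growth conditions of Assumption 2, $\|g\|_\infty\le\delta$ and $\Delta^2\log n\to0$,*
$$V_{\rm pre}\ge c^2(2+8\ell),\qquad c^2(2+\ell)\le V_{\rm seq}\le c^2(5/2+2\ell).$$

Adaptivity thus still divides the coefficient of $\ell$ by at least four. The proof is in Appendix E.

**Spearman LDS.** In the additive model, the conversion $h$ is accurate to order $\delta$ (Appendix F).

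**Proposition 5.** *Under Assumptions 1–2, the population Spearman LDS differs from $Q^{-1}\sum_q\frac6\pi\arcsin(\rho_q/2)$ by $O(\delta)$, uniformly on $\mathcal P_N(\eta)$ for small $\eta$. If also $N\delta^2\to0$, Theorems 1 and 2 therefore hold for the Spearman LDS itself.*

## 4 Discussion

For additive readouts and one query, replicating seeds pays at least eight times the necessary price for training noise, and one extra round of retraining removes the excess. The results are asymptotic. The upper bounds also require the readout model to remain valid on tilted subsets, whereas the estimator of Vary et al. needs no such assumption. We have not determined the exact constant with interactions, or the preassigned constant for several queries.

## References

- V. Bentkus (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49.
- J.-C. Deville and Y. Tillé (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika* 85.
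- V. Feldman and C. Zhang (2020). What neural networks memorize and why. *NeurIPS*.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- J. Hammersley (1949). The unbiased estimate and standard error of the interclass variance. *Metron* 15.
- W. Hill (1971). Design and efficiency of selection experiments for estimating genetic parameters. *Biometrics* 27.
- A. Ilyas, S. Park, L. Engstrom, G. Leclerc and A. Madry (2022). Datamodels. *ICML*.
- A. Karchmer, M. Pawelczyk and S. Neel (2025). Efficiently verifiable proofs of data attribution. arXiv:2508.10866.
- A. Maiti, Y. Xu and K. Jamieson (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
- R. Meyer, C. Musco, C. Musco and D. Woodruff (2021). Hutch++. *SOSA*.
- *Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity* (2026). arXiv:2612.11476.
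- S. Park, K. Georgiev, A. Ilyas, G. Leclerc and A. Madry (2023). TRAK. *ICML*.
- A. Robertson (1959). Experimental design in the evaluation of genetic parameters. *Biometrics* 15.
- N. Saunshi, A. Gupta, M. Braverman and S. Arora (2023). Understanding influence functions and datamodels via harmonic analysis. *ICLR*.
- A. Srinivasan (2001). Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- Y. Sun, D. Apley and J. Staum (2011). Efficient nested simulation for estimating the variance of a conditional expectation. *Operations Research* 59.
- S. Vary, A. Mousavi-Hosseini and R. Grosse (2026). Efficient and accurate causal validation of training data attribution. arXiv:2611.19451.

## A Sampling Lemmas

**Conventions.** The symbols $\lesssim$, $O$ and $o$ are uniform over the model class. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\max}$ is the largest absolute entry.

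We generate $x\sim\pi_S$ by drawing a uniform perfect matching of the $n$ examples and keeping one member of each pair by a fair coin. Given the matching, $\langle u,x\rangle$ is a Rademacher sum with variance $s^2(u)=\sum_{\{i,j\}}(u_i-u_j)^2$, summed over matched pairs.

**Lemma 6 (Uniform subsets).** *For $u\in H$, the variable $\langle u,x\rangle$ is centred and sub-Gaussian with variance proxy $2\|u\|^2$. Its variance is $\frac n{n-1}\|u\|^2$. Moreover,*
$$\mathbb E\bigl(s^2(u)-\|u\|^2\bigr)^2\lesssim\|u\|^4/n,\qquad\mathbb E\langle u,x\rangle^4=3\|u\|^4+O(\|u\|_\infty^2\|u\|^2).$$

*Proof.* Sub-Gaussianity follows from $s^2(u)\le2\|u\|^2$. Write $s^2(u)=\|u\|^2-2D$, where $D=\sum_{\{i,j\}}u_iu_j$. Since the entries of $u$ sum to zero, $\mathbb ED=-\|u\|^2/(2(n-1))$, which gives the variance.

In $\mathbb ED^2$, the diagonal terms total at most $\|u\|^4/(2(n-1))$. The other terms total $O(n^{-2})$ times
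$$\sum_{i,j,i',j'\text{ distinct}}u_iu_ju_{i'}u_{j'}=3\|u\|^4-6\sum_iu_i^4 .$$
Hence $\mathbb ED^2\lesssim\|u\|^4/n$. Finally, the conditional fourth moment is $3s^4(u)-2\sum_{\{i,j\}}(u_i-u_j)^4$, and $\|u\|^2/n\le\|u\|_\infty^2$. ∎

By polarisation, all moments of $Z^\top x$ up to order four agree with those of $\mathcal N(0,A)$ up to $o(1)$.

**Lemma 7 (Tilted subsets).** *For nonzero $v\in H$, there is a random half-size subset with mean $v/\|v\|_\infty$ and covariance at most $2I$. Consequently, $\operatorname{Tilt}_m(v)$ has mean $W^\top v$, and for $e\in\mathbb R^Q$,*
$$\operatorname{Var}\bigl(e^\top\operatorname{Tilt}_m(v)\bigr)\le\frac{\|v\|_\infty^2}m\Bigl(2\|We\|^2+\tfrac12e^\top Te\Bigr).$$
We set $\operatorname{Tilt}_m(0)=0$.

*Proof.* We use pivotal sampling (Deville and Tillé, 1998; Srinivasan, 2001). Start at $v/\|v\|_\infty$. While two coordinates lie in $(-1,1)$, increase one and decrease the other by the same random amount. Choose this amount to have mean zero and to bring one of them to $\pm1$. The sum stays zero and $n$ is even, so the process ends in $\{\pm1\}^n$.

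Each coordinate is a martingale, and each product of two distinct coordinates is a supermartingale. The covariance matrix therefore has nonpositive off-diagonal entries, zero row sums and diagonal at most one. Gershgorin's theorem bounds it by $2I$. The remaining claims follow because $(f(x)-f(-x))/2$ equals $W^\top x$ plus independent noise of covariance $T/2$. ∎

## B Proofs of the Lower Bounds

### B.1 Reduction to Fisher Information

Fix symmetric matrices $A',T'$, and put $A_s=A_0+sA'$ and $T_s=T_0+sT'$. Draw $s$ with density $\sigma^{-1}\cos^2(\pi s/2\sigma)$ on $[-\sigma,\sigma]$. Set $\mu=0$, $B=B_0$, $T=T_s$ and
$$Z=n^{-1/2}\,\Pi\,\Xi\,A_s^{1/2}.$$
Here $\Xi$ is an $n\times Q$ standard Gaussian matrix, and $\Pi$ projects onto the orthogonal complement of the columns of $U$ within $H$.

Then $\mathbb E\|Z^\top Z-A_s\|^2\lesssim1/n$. Also, $\mathbb P(\|Z\|_{\max}>\delta)\le2nQe^{-c_1n\delta^2}$ for a constant $c_1>0$. For small $\sigma$, the model thus lies in $\mathcal P_N(\eta)$ with probability $1-o(1/N)$. With $\psi(s)=\Psi(B_0,A_s)$, we also have $\mathbb E(L-\psi(s))^2=o(1/N)$.

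Estimates may be clipped to $[-1,1]$. It therefore suffices to bound $N\mathbb E(\widehat L-\psi(s))^2$ from below.

Let $\mathcal I(s)$ be the Fisher information of the readouts, with $Z$ integrated out. The van Trees inequality (Gill and Levit, 1995) applies to a smooth likelihood with centred score. For this prior it states that
$$\mathbb E(\widehat L-\psi(s))^2\ge\frac{(\mathbb E\psi'(s))^2}{\mathbb E\mathcal I(s)+\pi^2/\sigma^2}.\tag{3}$$
We bound $\mathcal I$ conditionally on the protocol's private randomness, which is independent of $s$.

**The likelihood.** Fix a value of the whole readout sequence. This fixes the subsets $x_1,\dots,x_N$, even for a sequential protocol. Let $y$ stack the vectors $f(x_t)-B_0^\top U^\top x_t$, and put $\Gamma_{tt'}=x_t^\top\Pi x_{t'}/n$.

Given $Z$, the density at this sequence is a product of $N$ Gaussian noise densities. Integrating over $Z$ gives the $\mathcal N(0,\Sigma)$ density evaluated at $y$, where
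$$\Sigma=\Gamma\otimes A_s+I_N\otimes T_s .$$
The matrix $\Gamma$ may depend on the readouts, so $y$ need not be Gaussian. However, there are only finitely many subset sequences, so we may differentiate under the integral. The eigenvalues $r_1,\dots,r_N\ge0$ of $\Gamma$ always satisfy $\sum_tr_t\le N$.

### B.2 Sequential Protocols

**Lemma 8 (Information in an adaptive design).** *Write $(A,T)=(A_s,T_s)$, and put $A^\sharp=A'A^{-1}A'$ and $T^\sharp=T'T^{-1}T'$. Every sequential protocol satisfies $\mathcal I(s)\le\mathbb E\sum_t\varphi_s(r_t)$, where*
$$\varphi_s(r)=\operatorname{tr}\bigl[(rA+T)^{-1}(rA^\sharp+T^\sharp)\bigr]-\tfrac12\operatorname{tr}\bigl[\bigl((rA+T)^{-1}(rA'+T')\bigr)^2\bigr].$$

*Proof.* Put $\Sigma'=\Gamma\otimes A'+I\otimes T'$ and $\Sigma^\sharp=\Gamma\otimes A^\sharp+I\otimes T^\sharp$. Differentiating the log likelihood twice gives
$$\mathcal I(s)=\mathbb E\bigl[y^\top\Sigma^{-1}\Sigma'\Sigma^{-1}\Sigma'\Sigma^{-1}y\bigr]-\tfrac12\mathbb E\operatorname{tr}\bigl[(\Sigma^{-1}\Sigma')^2\bigr].$$
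The matrices $\begin{pmatrix}A&A'\\A'&A^\sharp\end{pmatrix}$ and $\begin{pmatrix}T&T'\\T'&T^\sharp\end{pmatrix}$ are positive semidefinite. Tensoring them with $\Gamma$ and $I$ and adding shows that $\begin{pmatrix}\Sigma&\Sigma'\\\Sigma'&\Sigma^\sharp\end{pmatrix}$ is too. Its Schur complement gives $\Sigma'\Sigma^{-1}\Sigma'\preceq\Sigma^\sharp$.

Now $(A^\sharp,T^\sharp)$ is itself a direction in the parameter space. The score in that direction has mean zero under every protocol, which says that
$$\mathbb E\bigl[y^\top\Sigma^{-1}\Sigma^\sharp\Sigma^{-1}y\bigr]=\mathbb E\operatorname{tr}(\Sigma^{-1}\Sigma^\sharp).$$
Combine these facts and diagonalise $\Gamma$. ∎

**The least favourable direction.** The function $\varphi_0$ is unchanged when all four matrices are transformed by $X\mapsto PXP^\top$. We may therefore take $A_0=I$ and $T_0=\operatorname{diag}(\ell_i)$. Write $p_{ij}=\ell_i\ell_j$ and $u_{ij}=\ell_i+\ell_j+\ell_i\ell_j$. Expanding the traces and symmetrising in $i,j$ gives
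$$\varphi_0(r)=\frac12\sum_{i,j}\left[(A'_{ij})^2+\frac{(T'_{ij})^2}{p_{ij}}-\frac{(p_{ij}A'_{ij}+rT'_{ij})^2}{p_{ij}(r+\ell_i)(r+\ell_j)}\right].$$
Choose $T'_{ij}=A'_{ij}p_{ij}/u_{ij}$. Then
$$\varphi_0(r)=\frac12\sum_{i,j}(A'_{ij})^2\left[1+\frac{p_{ij}}{u_{ij}^2}-\frac{p_{ij}}{u_{ij}^2}\cdot\frac{r+u_{ij}}{r+\ell_i}\cdot\frac{r+u_{ij}}{r+\ell_j}\right].$$
Since $u_{ij}>\max(\ell_i,\ell_j)$, the last two fractions are positive, decreasing and convex in $r$. So is their product. Hence $\varphi_0$ is concave and nondecreasing, and Jensen's inequality gives $\sum_t\varphi_0(r_t)\le N\varphi_0(1)$.

Using $(1+\ell_i)(1+\ell_j)=1+u_{ij}$, we find
$$\varphi_0(1)=\frac12\sum_{i,j}(A'_{ij})^2\Bigl(1-\frac{p_{ij}}{u_{ij}}\Bigr)=\sum_{i,j}\frac{(A'_{ij})^2}{\omega_{ij}},\qquad\omega_{ij}=2+\frac{2\ell_i\ell_j}{\ell_i+\ell_j}.$$
Take $A'_{ij}=\omega_{ij}\widetilde C_{ij}$. Then $\varphi_0(1)$ and $-\psi'(0)$ both equal the right side $V$ of (2). We may assume $V>0$.

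The function $\varphi_s(r)$ is continuous in $(s,r/(1+r))$ on a compact set, so $\varphi_s\to\varphi_0$ uniformly as $s\to0$. Let $N\to\infty$ and then $\sigma\to0$ in (3). This gives $V_{\rm seq}\ge V^2/V=V$. For $Q=1$ we have $\widetilde C=c$, so $V=c^2(2+\ell)$. ∎

### B.3 Preassigned Protocols

Let $Q=1$, $A'=a$ and $T'=\gamma\tau^2$, so that $\psi'(0)=-c$. Now $\Gamma$ is fixed and $y$ is Gaussian. Hence
$$\mathcal I(0)=\tfrac12\sum_td(r_t)^2,\qquad d(r)=\gamma+(1-\gamma)p,\qquad p=\frac r{r+\ell}.$$
Since $p=(r/\ell)(1-p)$,
$$d(r)^2-\gamma^2=\frac r\ell\bigl[(1-\gamma)(1-p)\bigr]\bigl[2\gamma+(1-\gamma)p\bigr]\le\frac{r(1+\gamma)^2}{4\ell}.$$
The inequality holds because the two brackets sum to $1+\gamma$. Taking $\gamma=-1/(1+4\ell)$ gives $\mathcal I(0)\le N/(2+8\ell)$. The same uniform continuity argument and (3) give $V_{\rm pre}\ge c^2(2+8\ell)$. ∎

## C Proofs of the Upper Bounds

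### C.1 Analysis of Algorithm 1

We have $m=o(N)$, $\Delta^2/m=o(1/N)$ and $m^2/N\to\infty$. Lemma 7 gives $\mathbb E\|\widehat B-B\|^2=o(1/N)$. The signal cancels over complementary pairs, so $\widehat\mu-\mu$ is Gaussian and $\mathbb E\|\widehat\mu-\mu\|^4\lesssim m^{-2}=o(1/N)$. Let $\mathcal E$ be the event that both errors have norm at most one. It fails with probability $o(1/N)$.

**The second round adds negligible error.** Write
$$r_t=z_t+\varepsilon_t+d_t,\qquad z_t=Z^\top x_t,\qquad d_t=\mu-\widehat\mu+(B-\widehat B)^\top U^\top x_t .$$
Condition on $(\widehat\mu,\widehat B)$ in $\mathcal E$. By Lemma 6, $\widehat Z$ has mean $\frac n{n-1}Z$. Each of its entries averages independent products of two sub-Gaussian variables with bounded norms. Bernstein's inequality and a union bound give $\mathbb E[\|\widehat Z\|_{\max}^2\mathbf 1_{\mathcal E}]\lesssim\Delta^2$. Lemma 7 then yields
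$$\mathbb E\bigl[\|\widehat M-W^\top\widehat Z\|^2\mathbf 1_{\mathcal E}\bigr]=o(1/N),\qquad W^\top\widehat Z=\frac1{N_0}\sum_tz_tr_t^\top .$$

**Removing the terms $d_t$.** Since $Z^\top U=0$, the matrices $z_td_t^\top$ and $\varepsilon_td_t^\top$ are conditionally centred. Their averages over $t$ have second moment $o(1/N)$. On $\mathcal E$, the average of $d_td_t^\top$ has second moment at most a constant times
$$\mathbb E\bigl(\|\widehat\mu-\mu\|^4+\|\widehat B-B\|^2\bigr)=o(1/N).$$
It follows that
$$(\widehat B,\widehat M,\widehat\Omega)=(B,A,A+T)+e+e' .$$
Here $e$ is the centred average of $\bigl(0,\ z_t(z_t+\varepsilon_t)^\top,\ (z_t+\varepsilon_t)(z_t+\varepsilon_t)^\top\bigr)$. The remainder $e'$ includes the $O(1/n)$ bias. They satisfy $\mathbb E\|e\|^4\lesssim N^{-2}$ and $\mathbb E[\|e'\|^2\mathbf 1_{\mathcal E}]=o(1/N)$.

**Linearisation.** The output is a bounded function $\Phi(\widehat B,\widehat M,\widehat\Omega)$. It is smooth near $(B,A,A+T)$, because $TA^{-1}$ has positive eigenvalues and so the equation in step 5 is nonsingular. Outside an event of probability $o(1/N)$, both $e$ and $e'$ are smaller than any fixed constant, and
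$$\widehat L-L=\nabla\Phi\cdot e+O(\|e'\|+\|e\|^2).$$
When $\widehat M$ is symmetric, step 5 returns $\widehat A=\widehat M$ whatever $\widehat\Omega$ is. The derivative in $\widehat\Omega$ therefore vanishes.

In the coordinates given by $P$, the first-order effect of a perturbation $E$ of $\widehat M$ is to change $\widehat A_{ij}$ by $(\ell_iE_{ij}+\ell_jE_{ji})/(\ell_i+\ell_j)$. With $\tilde z=Pz_t$ and $\tilde\varepsilon=P\varepsilon_t$, the term $-\nabla\Phi\cdot e$ is thus the centred average of
$$\tilde z^\top\widetilde C\tilde z+\sum_{i,j}\frac{2\ell_i}{\ell_i+\ell_j}\widetilde C_{ij}\tilde z_i\tilde\varepsilon_j .$$
These two terms are uncorrelated. By Lemma 6, the variance of their sum is
$$2\sum_{i,j}\widetilde C_{ij}^2+\sum_{i,j}\frac{4\ell_i^2\ell_j}{(\ell_i+\ell_j)^2}\widetilde C_{ij}^2+o(1).$$
Symmetrising the second sum gives (2). This limiting variance is continuous in $(B,A,T)$, and $N_0/N\to1$. Letting $\eta\to0$ completes the proof of Theorem 2 and of the sequential part of Theorem 1. ∎

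### C.2 An Optimal Preassigned Protocol

Let $Q=1$. Obtain $\widehat\mu$ and $\widehat B$ as in step 1, which is preassigned. Fix a Hadamard matrix $\mathsf H$ whose order $K$ is a power of two, and an integer $1\le p<K$. Spend the remaining budget on independent batches of $K$ retrainings.

In a batch, draw $x$ by the matching construction and assign each matched pair independently to one of $p$ equally likely groups. Let $x^{(i)}$ be $x$ with the coordinates outside group $i$ set to zero. Retrain on the half-size subsets $x_t=\sum_{i\le p}\mathsf H_{ti}x^{(i)}$ for $t\le K$. From the residuals $r_t$, compute
$$o_i=\frac1K\sum_t\mathsf H_{ti}r_t,\qquad D=\sum_{i\le p}o_i^2-\frac p{K-p}\sum_{i>p}o_i^2 .$$

First use the true $\mu,B$ in the residuals. Then $o_i$ equals $\mathbf 1_{\{i\le p\}}Z^\top x^{(i)}$ plus independent $\mathcal N(0,\tau^2/K)$ noise. Hence $\mathbb ED=an/(n-1)$.

Given the matching, $(Z^\top x^{(i)})_{i\le p}$ is a sum of independent centred vectors of norm at most $2\delta$, with covariance $s^2(Z)I/p$. By Lemma 6, its moments up to order four agree with those of $\mathcal N(0,aI/p)$ up to $o(1)$. With $R=K/p$, this gives
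$$K\operatorname{Var}D=2Kp\Bigl(\frac ap+\frac{\tau^2}K\Bigr)^2+\frac{2p^2\tau^4}{K(K-p)}+o(1)=a^2\Bigl(2R+4\ell+\frac{2\ell^2}{R-1}\Bigr)+o(1).$$

Using $\widehat\mu,\widehat B$ adds conditionally centred cross terms and a term quadratic in their errors. As in C.1, these contribute $o(1/N)$ to the squared error on $\mathcal E$.

Let $\widehat a$ be the average of $D$ over batches. Clip $\widehat B$ and $\widehat a$ to within $\eta$ of $B_0$ and $A_0$, and return $\Psi(\widehat B,\widehat a)$. The derivative of $\Psi$ in $a$ is $-c/a+O(\eta)$ there, so
$$V_{\rm pre}\le c^2\Bigl(2R+4\ell+\frac{2\ell^2}{R-1}\Bigr).$$
The ratios $K/p$ are dense in $(1,\infty)$. Letting $R\to1+\ell$ gives $c^2(2+8\ell)$, which completes Theorem 1. ∎

## D Proof of Proposition 3

Put $\beta_q=\langle g_q,w_q\rangle$, $a_q=\|w_q\|^2-\beta_q^2$ and $\psi(\beta,a)=h(\beta/\sqrt{\beta^2+a})$.

**Pilot round.** Retrain twice on each of $\lceil N^{2/3}\rceil$ uniform subsets. Estimate $\mu_q$ by the mean readout, and $\beta_q$ by its sample covariance with $\langle g_q,x\rangle$. Estimate $\|w_q\|^2$, and hence $a_q$, by the sample covariance between the two seeds. Clip the estimates to their known ranges. By Lemma 6, their errors have fourth moments $O(N^{-4/3})$. Let $\widehat\psi_q$, $\widehat\psi_{\beta,q}$ and $\widehat\psi_{a,q}$ denote $\psi$ and its partial derivatives at $(\widehat\beta_q,\widehat a_q)$.

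**Main round.** Retrain once on each of $N_0=N-o(N)$ uniform subsets, and put
$$r_{tq}=f_q(x_t)-\widehat\mu_q-\widehat\beta_q\langle g_q,x_t\rangle,\qquad\widehat z_q=\frac1{N_0}\sum_t(I-g_qg_q^\top)x_tr_{tq},\qquad v_q=\widehat\psi_{\beta,q}g_q+\widehat\psi_{a,q}\widehat z_q .$$
Consider
$$\widetilde L=\frac1Q\sum_q\Bigl[\widehat\psi_q-\widehat\psi_{\beta,q}\widehat\beta_q-\widehat\psi_{a,q}\widehat a_q+\langle w_q,v_q\rangle\Bigr].$$
By Taylor's theorem, term $q$ has error $\widehat\psi_{a,q}(\langle w_q,\widehat z_q\rangle-a_q)$, plus a remainder of size $O(N^{-2/3})$ in $L^2$. The calculation in C.1 shows that its mean square is $(V_q+o(1))/N$. Minkowski's inequality gives the claimed bound for $\widetilde L$.

It remains to measure $Q^{-1}\operatorname{tr}(W^\top\mathsf V)$, where $\mathsf V=[v_q]$, with variance $o(1/N)$ using $o(N)$ retrainings.

**Two bounds on $\mathsf V$.** Let $\nu^2=\max_iQ^{-1}\sum_q\mathsf V_{iq}^2$. Given the pilot, each entry of $\widehat z_q$ has mean $O(\delta)$. By Bernstein's inequality, its centred $L^{2p}$ norm is $O(\sqrt{p/N})$ for $1\le p\le N$. Apply Minkowski's inequality over $q$, and bound the maximum over $i$ by an $\ell_p$ norm with $p=\log n$. This gives $\mathbb E\nu^2\lesssim\Delta^2$.

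Let $X$ have rows $x_t^\top$, let $G=[g_q]$, and put $Y_{tq}=\widehat\psi_{a,q}r_{tq}$. Then $\mathsf V=GD+X^\top Y/N_0$ for a known diagonal matrix $D$. Hence
$$W^\top\mathsf V=Y_1^\top Y_2,\qquad Y_1=\begin{pmatrix}W\\XW/\sqrt{N_0}\end{pmatrix},\qquad Y_2=\begin{pmatrix}GD\\Y/\sqrt{N_0}\end{pmatrix}.$$
The columns of $Y_1,Y_2$ have norms with bounded fourth moments, so $\mathbb E\|Y_i\|^4\lesssim Q^2$. The matrix $Y_2$ is known.

**Tilted round.** We use the deflation idea of Hutch++ (Meyer et al., 2021). Let $e_1,\dots,e_j$ be the top $j$ right singular vectors of $Y_2$, or a full orthonormal basis if $Q\le j$. Let $\Pi_j$ project onto their orthogonal complement. Then
$$\mathbb E\|W^\top\mathsf V\Pi_j\|^2\le\mathbb E\bigl[\|Y_1\|^2\|Y_2\|^2\bigr]/j\lesssim Q^2/j .$$

Estimate each $e_i^\top W^\top\mathsf Ve_i$ by $e_i^\top\operatorname{Tilt}_{\lceil m/j\rceil}(\mathsf Ve_i)$. Since $\|\mathsf Ve_i\|_\infty^2\le Q\nu^2$, Lemma 7 bounds the total conditional variance by $O(j^2\nu^2Q^2/m)$.

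Estimate $\operatorname{tr}(W^\top\mathsf V\Pi_j)$ by averaging $m$ independent copies of $\zeta^\top\operatorname{Tilt}_1(\mathsf V\Pi_j\zeta)$, with $\zeta$ uniform on $\{\pm1\}^Q$. Each copy is unbiased. Its conditional variance is at most
$$2\|W^\top\mathsf V\Pi_j\|^2+\mathbb E_\zeta\Bigl[\|\mathsf V\Pi_j\zeta\|_\infty^2\bigl(2\|W\zeta\|^2+\zeta^\top T\zeta\bigr)\Bigr].$$
The second term is $O(\nu^2Q^2\log n)$, by Cauchy–Schwarz and the sub-Gaussian maximal inequality.

After division by $Q$, the total estimate has variance $O(\kappa/m)$, where $\kappa=1/j+(j^2+\log n)\Delta^2$. Take $j=\lceil\Delta^{-1/2}\rceil$, so that $\kappa\to0$, and $m=\lceil N\sqrt\kappa\rceil$. The variance is $o(1/N)$ and the cost is $O(m+j)=o(N)$. ∎

## E Proof of Proposition 4

The lower bounds follow from Appendix B, applied to the subclass $J=0$ with $H=\mathbb R^n$.

For the upper bound, draw tilted subsets with independent coordinates. The quadratic term cancels in $f(x)-f(-x)$, so $o(N)$ tilted retrainings give $\mathbb E(\widehat\beta-\beta)^2=o(1/N)$. Clip $\widehat\beta$ to within $\eta$ of $\beta_0$, and subtract $\widehat\beta\langle g,x\rangle$ from all later readouts.

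This replaces $z$ by $z+(\beta-\widehat\beta)g$, whose entries are $O(\delta)$. It replaces $a$ by $a+(\widehat\beta-\beta)^2$, a change of mean square $o(1/N)$. We condition on $\widehat\beta$ and keep the names $z,a$.

**Blocks.** Choose a block length $p$ with $\log n\ll p\ll\min(N,\delta^{-2})$. In each block, draw independent $\chi_i\in\{0,1,-1\}$ with probabilities $\frac12,\frac14,\frac14$. Freeze $x_i=\chi_i$ where $\chi_i\ne0$, and let $I$ be the set of free coordinates. The expected readout becomes
$$\text{const}+\langle v,x_I\rangle+x_I^\top J_{II}x_I,\qquad v=\bar v_I,\qquad\bar v=z+2J\chi .$$
Since $J_{ii}=0$,
$$\mathbb E\|v\|^2=\tfrac12\bigl(\|z\|^2+2\|J\|_F^2\bigr)=a/2 .$$

Let $J_i$ be row $i$ of $J$, so that $\|J_i\|\le\delta$, and extend $v$ by zeros. Resampling $\chi_i$ changes $\|v\|^2$ by at most $\bar v_i^2+8|(Jv)_i|+16\|J_i\|^2$. The Efron–Stein inequality gives
$$\operatorname{Var}\|v\|^2\lesssim\sum_i\bigl(z_i^4+\|J_i\|^4\bigr)+\mathbb E\|Jv\|^2\lesssim\delta^2 .$$

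Retrain on $p$ uniform completions. Let $\widehat v$ be the unbiased sample covariance of $x_I$ with the readout. Symmetrisation and Hoeffding's inequality give
$$\mathbb E\bigl[\|\widehat v\|_\infty^2\mid\chi\bigr]\lesssim\|v\|_\infty^2+(1+\|v\|^2)\,p^{-1}\log n .$$
Also, $\mathbb E\|v\|_\infty^4\lesssim\delta^4\log^2n$. Hence $\mathbb E[\|\widehat v\|_\infty^2(1+\|v\|^2)]=o(1)$.

Now tilt the free coordinates towards $\widehat v$, pairing $x_I$ with $-x_I$. The quadratic term again cancels. Thus $o(p)$ retrainings measure $\langle v,\widehat v\rangle$ without bias and with mean square error $o(1/p)$. The block returns twice this measurement, which has mean $a$.

**Variance of a block.** Given $\chi$, put $Y_1=\langle v,x_I\rangle$ and $Y_2=x_I^\top J_{II}x_I$. Then $\langle v,\widehat v\rangle$ is the sample covariance of $Y_1$ and $Y_1+Y_2+\varepsilon$.

We have $\mathbb EY_1^4\le3\|v\|^4$, and $\mathbb EY_1^3Y_2=0$ by symmetry. The product $Y_1Y_2$ has linear part $2\langle J_{II}v,x_I\rangle$. Its cubic coefficients are $2(v_iJ_{jl}+v_jJ_{il}+v_lJ_{ij})$ for distinct $i,j,l\in I$. Summing their squares gives
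$$\mathbb EY_1^2Y_2^2\le2\|v\|^2\|J_{II}\|_F^2+8\|J_{II}v\|^2 .$$
Therefore
$$p\operatorname{Var}\bigl(\langle v,\widehat v\rangle\mid\chi\bigr)\le2\|v\|^4+\|v\|^2\bigl(2\|J_{II}\|_F^2+\tau^2+8\delta^2\bigr)+O\bigl((1+\|v\|^4)/p\bigr).$$

Average over $\chi$, using $\operatorname{Var}\|v\|^2\lesssim\delta^2=o(1/p)$ and $\mathbb E\,2\|J_{II}\|_F^2\le a/4$. The block output has variance at most
$$\frac4p\Bigl(\frac{a^2}2+\frac{a^2}8+\frac{a\tau^2}2+o(1)\Bigr)=\frac{a^2(5/2+2\ell)+o(1)}p .$$
Average over $(1-o(1))N/p$ blocks, then clip and substitute as in C.2. ∎

## F The Spearman Conversion and the Baseline

**Proof of Proposition 5.** Fix a query. Let $u$ be the normalised component of $w_q$ orthogonal to $g_q$, so that $\|u\|_\infty\lesssim\delta$. Given the matching, $(\langle g_q,x\rangle,\langle u,x\rangle)$ is a sum of independent centred vectors whose cubed norms total $O(\delta)$. By Lemma 6 and polarisation, its conditional covariance differs from $I$ by $O(n^{-1/2})=O(\delta)$ in $L^2$.

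Bentkus (2005) shows that a sum of independent centred vectors in $\mathbb R^2$, with identity covariance, differs from the standard Gaussian on convex sets by at most a constant times the sum of the third absolute moments. Apply this after whitening, on the event that the conditional covariance is within $1/2$ of $I$. That event fails with probability $O(1/n)$. On it, the corresponding Gaussian law differs from the standard one in total variation by at most a constant times the covariance difference.

The joint distribution function of the prediction and the expected readout is therefore within $O(\delta)$ of a Gaussian one with correlation $\rho_q$. Replacing the two marginal distribution functions by the Gaussian ones $\Phi_1,\Phi_2$ changes the Spearman correlation by $O(\delta)$. Hoeffding's identity,
$$\operatorname{Cov}(\Phi_1(X),\Phi_2(Y))=\iint(F_{XY}-F_XF_Y)\,d\Phi_1\,d\Phi_2,$$
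shows that the covariance and both variances are within $O(\delta)$ of their Gaussian values. The Gaussian Spearman correlation is $\frac6\pi\arcsin(\rho_q/2)$. ∎

**Derivation of (1).** Standardise the signal, and write the seed-averaged readout as $\rho X+u$, where $X$ is the prediction. Then $\operatorname{Var}u=1-\rho^2+\lambda/R$. Let $s^2$ be the sample variance across seeds. Up to a constant, the influence function of the $R$-seed estimator is
$$\tfrac12\rho(1-\rho^2)X^2+(1-\rho^2)Xu-\tfrac12\rho u^2+\frac{\rho s^2}{2R}.$$
By Lemma 6, its variance converges to the Gaussian value. In that limit the four terms are uncorrelated, and $\operatorname{Var}s^2=2\lambda^2/(R-1)$. Adding their variances and multiplying by $R$, the cost per subset, gives (1).
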